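# Learning Nested Halfspaces and Uphill Decision Trees Without Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai (COLT 2007) showed that two classes of real-valued functions are efficiently learnable as probabilistic concepts: Lipschitz nested halfspace functions on the unit ball, from a sample whose size does not depend on the dimension, and uphill decision trees, from a sample whose size does not depend on the tree. His proof builds a weak learner for each class and then invokes a real-valued boosting theorem.

We give a short, self-contained proof of both results. The algorithm is a Perceptron-like calibrated forecaster that makes one pass over the data, and it is analyzed by expanding a square. Nested halfspaces then need one geometric inequality, and uphill trees need a first-fit rule for grouping examples. The proof uses no boosting theorem, weak learner, or uniform convergence bound.

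## 1 Introduction

A lender who sees an application $x$ wants to know the chance $f(x)$ that the loan will be repaid. Past records never show this chance. They show only outcomes $y$ whose conditional mean is $f(x)$. In the probabilistic-concept model of Kearns and Schapire [14], the learner receives independent examples $(x,y)$ from an unknown distribution $\mathcal D$ on $X\times[0,1]$, is promised that $f(x)=\mathrm E[y\mid x]$ lies in a known class, and seeks $h:X\to[0,1]$ with small

$$\mathrm{err}(h)=\mathrm E_{\mathcal D}\big[(h(x)-f(x))^2\big].$$

Kalai [12] solved this problem for the two classes defined below. His proof rests on a real-valued extension [11] of boosting by branching programs [15]. To apply it, he amplifies a guarantee on expected covariance, and he gives each class its own weak learner and generalization bound.

We know of no other published proof of his two results. The Isotron [13] and its successors [10] are simpler, but their guarantees concern functions $u(w\cdot x)$, whose halfspaces are all parallel. Globus-Harris et al. [5] give a simpler booster, and they show that multicalibration [7] implies optimal prediction exactly when a weak learning condition holds. Substituting their booster would still leave the weak learning and generalization arguments to be supplied. Here we bound the error of a forecaster directly.

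### 1.1 Nested Halfspace Functions

Let $B$ be the closed unit ball of $\mathbb R^n$. Call $f:B\to[0,1]$ a *nested halfspace function* (NHF) if each set $\{x\in B\mid f(x)\le t\}$ has the form $\{x\in B\mid w\cdot x\le\theta\}$. Both $w$ and $\theta$ may depend on $t$. Write $\mathrm{NHF}_L$ for the NHFs satisfying $|f(x)-f(x')|\le L\|x-x'\|$. This class grows with $L$, so we may take $L\ge1$.

**Result 1** *In every dimension and under every distribution, $\mathrm{NHF}_L$ is learnable in polynomial time to error $\epsilon$, with probability $1-\delta$, from $O(L^6\epsilon^{-9/2}\log(2/\delta))$ examples.*

As in [12], the algorithm can be run with a kernel.

### 1.2 Uphill decision trees

Consider a decision tree on $\{0,1\}^n$ whose internal nodes test single variables and whose leaves hold values in $[0,1]$. It is *uphill* if it can be drawn so that the leaf values never decrease from left to right.

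**Result 2** *Under every distribution, uphill decision trees of arbitrary size are learnable in polynomial time to error $\epsilon$, with probability $1-\delta$, from $O(n^7\epsilon^{-4}\log(2/\delta))$ examples.*

These are Results 1 and 2 of [12], with the polynomials made explicit.

## 2 Preliminaries: Real-Valued Learning

**Definition 1 ([14, 12]).** *An algorithm* polynomially learns *a class $\mathcal C$ if, for all $\epsilon,\delta\in(0,1)$ and every $\mathcal D$ with $f\in\mathcal C$, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $\mathrm{err}(h)\le\epsilon$. Both the algorithm and $h$ must run in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and, where applicable, $L$.*

We will bound the expected error. This suffices, since expected error $\epsilon\delta$ meets the definition by Markov's inequality. The routine repetition that makes the dependence on $1/\delta$ logarithmic is in the appendix.

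### 2.1 Bins and Residuals

Fix a feature map $\phi:X\to\mathbb R^d$ with $\|\phi(x)\|\le R$, an integer $k\ge1$, and the grid of *levels* $G=\{0,1/k,\dots,1\}$.

The algorithm places each example in a *bin*. Every bin $c$ has a fixed level and a weight vector $v_c\in\mathbb R^d$. A *filing rule* names a bin $c(x,t)$ of level $t$ for each $x\in X$ and $t\in G$. The rule may depend on the current contents of the bins. For NHFs there will be just one bin per level.

Write $i\in c$ if the $i$th example is placed in $c$. The *residual* of a bin $c$ of level $t$, at the end of the run, is

$$r_c=\sum_{i\in c}\big(f(x_i)-t\big)\phi(x_i).$$

We first show that the residuals can be kept small for any $f$. We then show that, for our two classes, small residuals force $f$ to be close to $t$ on most examples.

### 2.2 Calibrated forecasting

The algorithm in Figure 1 is assembled from known ideas. Randomizing between adjacent grid points is Foster's device [3], and the squared-norm potential is Blackwell's [1]. Its use with feature vectors comes from defensive forecasting [18, 17], which Noarov and Roth [16] have used for online boosting. The prediction rule resembles PRank [2]. Lemma 1 is an online multicalibration bound of the kind found in [6, 4, 9], and we claim no novelty for it.

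> Start with every bin empty and every $v_c=0$. For $i=1,\dots,m$:
>
> 1. Using the current bins, define the scores $s(x,t)=v_{c(x,t)}\cdot\phi(x)$. Let $h_i(x)$ be the least $t\in G$ with $s(x,t)\le0$, or $1$ if there is none.
> 2. Draw $(x_i,y_i)$ and let $p_i=h_i(x_i)$.
> 3. If $p_i>0$ and $s(x_i,p_i)\le0$, then $s(x_i,p_i-1/k)>0$. In this case, use a fresh biased coin to choose $t_i\in\{p_i-1/k,\,p_i\}$ so that $s(x_i,t_i)$ has mean zero. Otherwise let $t_i=p_i$.
> 4. Place the example in bin $c(x_i,t_i)$, and add $(y_i-p_i)\phi(x_i)$ to that bin's vector.
>
> Output $h=h_I$, where $I$ is uniform in $\{1,\dots,m\}$.

**Fig. 1.** The learner for both classes.

Let $\Delta=|f(x_I)-t_I|$. The function $h_i$ is fixed before $x_i$ is drawn, and $|p_i-t_i|\le1/k$. Therefore

$$\mathrm E[\mathrm{err}(h)]=\mathrm E\big[(f(x_I)-p_I)^2\big]\le\mathrm E[\Delta^2]+\frac2k.\tag{1}$$

**Lemma 1.** *If no run uses more than $m/k^2$ bins, then $\mathrm E\sum_c\|r_c\|\le3Rm/k$.*

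*Proof.* Round $i$ increases $\sum_c\|v_c\|^2$ by at most

$$2(y_i-p_i)\,s(x_i,t_i)+R^2.$$

If a coin is tossed in step 3, the first term has mean zero over that coin. Otherwise, either $p_i=0$ and the score is nonpositive, or $p_i=1$ and the score is positive. In both cases the first term is nonpositive. So at the end, $\mathrm E\sum_c\|v_c\|^2\le mR^2$.

The noise vectors $\xi_c=\sum_{i\in c}(y_i-f(x_i))\phi(x_i)$ obey the same bound. Indeed, the bin is chosen without looking at $y_i$, so their cross term $2(y_i-f(x_i))\,\xi_c\cdot\phi(x_i)$ has mean zero in every round.

By Cauchy–Schwarz, $\mathrm E\sum_c\|v_c\|$ and $\mathrm E\sum_c\|\xi_c\|$ are each at most $\sqrt{(m/k^2)\,mR^2}=Rm/k$. Finally,

$$r_c=v_c-\xi_c+\sum_{i\in c}(p_i-t_i)\phi(x_i),$$

and the norms of the last sums total at most $Rm/k$. □

## 3 Learning Continuous NHFs

Take $X=B$ and $\phi(x)=(x,1)$, so that $R=\sqrt2$. Use one bin for each level $t$, and call its residual $r_t$.

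**Theorem 1.** *If $f\in\mathrm{NHF}_L$ and $m=k^2(k+1)$, the algorithm of Figure 1 satisfies*

$$\mathrm E[\mathrm{err}(h)]\le\left(\frac{12L^2}{k}\right)^{2/3}+\frac2k.$$

Choosing $k=O(L^2\epsilon^{-3/2})$ gives Result 1. Each round, and each evaluation of $h$, takes $O(kn)$ arithmetic operations. The scores are linear combinations of the numbers $x_i\cdot x+1$, so a kernel may replace the inner product.

The affine function defining $\{f\le t\}$ agrees in sign with $f-t$. Hence, in that direction, the terms of $r_t$ cannot cancel. Kalai [12] uses this fact at $t=\mathrm E[y]$, with an estimate that holds on only one side of the hyperplane. The next estimate holds on the whole ball, so it can simply be summed.

**Lemma 2.** *For $f\in\mathrm{NHF}_L$ and $t\in[0,1]$, there is a vector $u_t$ with $\|u_t\|\le\sqrt2$ such that, for all $x\in B$,*

$$|f(x)-t|^3\le2L^2\,\big(f(x)-t\big)\,u_t\cdot\phi(x).$$

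*Proof (of Theorem 1).* Summing Lemma 2 over the examples gives

$$\sum_{i=1}^m|f(x_i)-t_i|^3\le2L^2\sum_{t\in G}u_t\cdot r_t\le2\sqrt2\,L^2\sum_{t\in G}\|r_t\|.$$

There are $k+1=m/k^2$ bins, so Lemma 1 yields $\mathrm E[\Delta^3]\le12L^2/k$. Now apply $\mathrm E[\Delta^2]\le\mathrm E[\Delta^3]^{2/3}$ and (1). □

### 3.1 Proof of Lemma 2

Let $H=\{x\in B\mid f(x)\le t\}$. If $H$ is empty, take $u_t=(0,1)$. If $H=B$, take $u_t=(0,-1)$. These choices work because $|f(x)-t|\le1\le L$.

Otherwise $H=\{x\in B\mid w\cdot x\le\theta\}$ with $\|w\|=1$ and $-1\le\theta<1$. Take $u_t=(w,-\theta)$. Since $(f(x)-t)(w\cdot x-\theta)\ge0$, it suffices to prove

$$(f(x)-t)^2\le2L^2\,|w\cdot x-\theta|.\tag{2}$$

Every $x'\in B$ with $w\cdot x'=\theta$ has $f(x')=t$. This follows from continuity, because $x'$ lies in $H$ while the rest of the segment from $x'$ to $w$ does not.

Given $x$, we walk toward the pole on the other side of the hyperplane. Let $z=w$ if $x\in H$, and $z=-w$ otherwise. The segment from $x$ to $z$ meets the hyperplane at a point $x'=x+\lambda(z-x)\in B$ with $\lambda\in[0,1]$. Since $\|x\|\le\|z\|=1$,

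$$\|x'-x\|^2=\lambda^2\|z-x\|^2\le2\lambda(1-z\cdot x)=2\,z\cdot(x'-x)=2\,|w\cdot x-\theta|.$$

Together with $|f(x)-t|=|f(x)-f(x')|\le L\|x-x'\|$, this proves (2). □

## 4 Learning Uphill Decision Trees

Now let $X=\{0,1\}^n$. A *literal* is one of the $2n$ conditions $x[j]=0$ or $x[j]=1$. Let $\phi(x)\in\{0,1\}^{2n}$ record which literals $x$ satisfies, so that $R=\sqrt n$.

We borrow two observations from [12]. The first test that separates a set of examples also separates their values, and this test is informative provided neither outcome is rare. Kalai removes rare literals from a sample and then proves a generalization bound over all conjunctions. We let the filing rule deal with them. (The rule is loosely reminiscent of the layered on-line learner for nested differences [8].)

Let $b=2k^2$. The *count* of a literal in a bin is the number of the bin's examples that satisfy it. Give each level an unlimited sequence of bins, created as needed, and use this rule:

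> $c(x,t)$ is the first bin of level $t$ in which some literal satisfied by $x$ has count less than $b$.

Call a bin *balanced* if, at the end of the run, each of its counts is either $0$ or at least $b$.

**Lemma 3.** *Every bin holds at most $2nb$ examples, and every level has at most $2n$ unbalanced bins.*

*Proof.* Each arrival in a bin raises a count that was below $b$. This can happen at most $b$ times per literal.

If a literal occurs in a bin, then its count is at least $b$ in all earlier bins of that level. So its count can lie strictly between $0$ and $b$ in at most one bin of the level, namely the last in which it occurs. □

**Lemma 4.** *If $f$ is an uphill decision tree and $c$ is a balanced bin of level $t$, then*

$$\sum_{i\in c}|f(x_i)-t|\le6n\|r_c\|.$$

*Proof.* Put $a_i=f(x_i)-t$ and $\rho=\|r_c\|$. The sum of $a_i$ over the examples of $c$ satisfying any one literal is a coordinate of $r_c$, so it lies in $[-\rho,\rho]$.

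If all examples of $c$ reach the same leaf, the $a_i$ are equal, and the two literals of $x[1]$ give $\sum_{i\in c}|a_i|\le2\rho$.

Otherwise, follow the examples down the tree to the first node that separates them. It divides $c$ into a left part $A^-$ and a right part $A^+$. Each part is nonempty and consists of the examples of $c$ satisfying one literal, so each has at least $b$ members. As the tree is uphill, there is a number $\theta$ with $a_i\le\theta$ on $A^-$ and $a_i\ge\theta$ on $A^+$.

The averages of $a_i$ over the two parts lie in $[-\rho/b,\rho/b]$, and $\theta$ lies between them. Hence $|\theta|\le\rho/b$. Also, $|a_i|\le a_i+2|\theta|$ on $A^+$ and $|a_i|\le-a_i+2|\theta|$ on $A^-$. Summing and using Lemma 3,

$$\sum_{i\in c}|a_i|\le2\rho+2nb\cdot\frac{2\rho}{b}\le6n\rho.\qquad\square$$

**Theorem 2.** *If $f$ is an uphill decision tree and $m=4nk^3(k+1)$, the algorithm of Figure 1 satisfies $\mathrm E[\mathrm{err}(h)]\le22n^{3/2}/k$.*

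*Proof.* By Lemma 3, there are at most $2n(k+1)=m/(2k^3)$ unbalanced bins. Together they hold at most $2nb\cdot m/(2k^3)=2nm/k$ examples.

A nonempty balanced bin holds at least $b$ examples, so there are at most $m/(2k^2)$ such bins. Thus at most $m/k^2$ bins are used in all. Lemmas 4 and 1 give

$$\mathrm E[\Delta]\le\frac{2n}{k}+\frac{6n}{m}\,\mathrm E\sum_c\|r_c\|\le\frac{2n+18n^{3/2}}{k}.$$

Since $\Delta^2\le\Delta$, the theorem follows from (1). □

Choosing $k=O(n^{3/2}/\epsilon)$ gives Result 2. Each round, and each evaluation of $h$, inspects $O(m)$ bins at a cost of $O(n)$ operations apiece.

## 5 Conclusions and future work

Both results follow from one argument: a calibrated forecaster keeps the residuals small, and the structure of $f$ prevents large errors from cancelling inside a residual. We used the i.i.d. assumption only for the equality in (1). The same bounds therefore hold for the expected average of $(f(x_i)-p_i)^2$ when the points are chosen adaptively, provided $y_i$ has mean $f(x_i)$ given $x_i$ and the past.

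We have not tried to optimize the exponents. The argument also does not address Kalai's question of whether NHFs on the ball can be learned without a Lipschitz condition.

## A Additional Proofs

**Logarithmic dependence on $1/\delta$.** Make $J=\lceil\log_2(2/\delta)\rceil$ independent runs, each with expected error at most $\epsilon/4$. By Markov's inequality, some run has error at most $\epsilon/2$, except with probability $\delta/2$.

Return the hypothesis with the least empirical squared loss on $\lceil8\epsilon^{-2}\ln(4J/\delta)\rceil$ fresh examples. By Hoeffding's inequality, all $J$ empirical losses are within $\epsilon/4$ of their means, except with probability $\delta/2$. Since $\mathrm E[(h(x)-y)^2]=\mathrm{err}(h)+\mathrm E[(f(x)-y)^2]$, the returned hypothesis has error at most $\epsilon$ with probability at least $1-\delta$. □

**Kalai's weak learner.** Nothing above uses the intermediate Theorem 2 of [12]. For completeness, we shorten his proof of it as well, improving its constant from $1/5$ to $4/5$.

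**Proposition 1.** *Let $L,\epsilon>0$, $f\in\mathrm{NHF}_L$, $\mathrm{var}(f(x))\ge\epsilon$ and $m\ge100L^2/\epsilon^4$. Put $\hat\mu=\frac1m\sum y_i$, $\hat v=\frac1m\sum(y_i-\hat\mu)x_i$ and $\hat u=\hat v/\|\hat v\|$, with $\hat u=0$ if $\hat v=0$. Then $\mathrm E[\mathrm{cov}(y,\hat u\cdot x)]\ge4\epsilon^2/(5L)$.*

*Proof.* Let $\mu=\mathrm E[y]$ and $v=\mathrm E[(y-\mu)x]$, so that $\mathrm{cov}(y,\hat u\cdot x)=\hat u\cdot v$. The positive and negative parts of $f-\mu$ have a common mean $a$. They are bounded by $1-\mu$ and $\mu$ respectively, so

$$\epsilon\le\mathrm{var}(f(x))\le(1-\mu)a+\mu a=a.$$

As $f$ has positive variance, $\{f\le\mu\}$ is neither empty nor all of $B$. Take its $w$ and $\theta$ as in Section 3.1, where we saw that $f=\mu$ on the hyperplane. Let $g=(f-\mu)_+$ if $\theta\ge0$, and $g=(\mu-f)_+$ otherwise.

When $g(x)>0$, projecting $x$ orthogonally onto the hyperplane does not increase its norm, so $g(x)\le L|w\cdot x-\theta|$. Hence

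$$\epsilon^2\le a^2\le\mathrm E[g(x)^2]\le L\,\mathrm E[(f(x)-\mu)(w\cdot x-\theta)]=L\,w\cdot v\le L\|v\|.$$

Next, $\hat v-v$ is the sum of $\frac1m\sum(y_i-\mu)x_i-v$ and $(\mu-\hat\mu)\frac1m\sum x_i$. Each has mean squared norm at most $\mathrm{var}(y)/m\le1/(4m)$. Thus $\mathrm E\|\hat v-v\|\le1/\sqrt m\le\epsilon^2/(10L)$. The claim follows from $\hat u\cdot v\ge\|v\|-2\|\hat v-v\|$. □
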